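# The Stability Threshold of Randomly Assembled Multi-Block ADMM for Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomly assembled cyclic alternating direction method of multipliers (RAC-ADMM) splits $n$ variables into new random blocks of size $s$ at every iteration. Mihić, Zhu and Ye proved that its expected iterate converges on equality-constrained convex quadratic programs, and left inequality constraints open. We determine when the iterates themselves converge. Let $N=\binom{n-1}{s-1}$. First, with any dual step factor below $1/(9N)$, RAC-ADMM converges almost surely and linearly on convex quadratic programs with equalities, inequalities and bounds. For strongly convex objectives, the unmodified algorithm does so under an explicit bound on the penalty. Second, the order $1/N$ is optimal: second moments can blow up above $2/(2N-1)$, and the iterates can diverge almost surely above $8/N$. With at least three blocks of size at least four, the second-moment threshold is $(1+o(1))/N$. For randomly permuted ADMM, and for RAC-ADMM with a diagonal proximal term, we obtain admissible steps that are absolute constants.

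## 1 Introduction

The subject of this paper is the convex model

$$
\min_{x,z}\ \tfrac12x^THx+c^Tx+h(z)\qquad\text{s.t.}\quad Ax-z=0, \tag{1}
$$

where $H\succeq0$ and $h$ is closed, proper and convex. If $h$ is the indicator of a point, (1) is an equality-constrained quadratic program (QP). If $h$ is the indicator of a possibly unbounded box, it is a QP with equalities, inequalities and bounds. The set $\mathcal K$ of KKT points consists of the triples $(x,z,y)$ with

$$
Hx+c=A^Ty,\qquad Ax=z,\qquad -y\in\partial h(z).
$$

It is closed and convex. Multi-block ADMM minimizes the augmented Lagrangian

$$
\mathcal L_\beta(x,z;y)=\tfrac12x^THx+c^Tx+h(z)-y^T(Ax-z)+\tfrac\beta2\|Ax-z\|^2
$$

over one block of variables at a time, and then updates $y$.

In a fixed cyclic order the method can diverge [2]. Sun, Luo and Ye [3] showed that randomly permuting fixed blocks (RP-ADMM) gives convergence in expectation for linear systems. Chen, Li, Liu and Ye [4] extended this to equality-constrained QPs.

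Mihić, Zhu and Ye [1] introduced RAC-ADMM, which also redraws the composition of the blocks. Their main theorem gives convergence in expectation for equality-constrained QPs. For almost sure convergence they give the sufficient condition $\rho(\mathbb E[M_\sigma\otimes M_\sigma])<1$ on the random iteration matrix, which must be checked for each instance. They also report a numerically unstable example, and pose inequalities and bounds as an open question.

Guarantees for the actual iterates are known for related schemes. Cipolla and Gondzio [5] treat strongly convex, equality-constrained QPs using a data-dependent number of sweeps per multiplier update. Cyclic ADMM on separable problems converges with a sufficiently small dual step under an error bound [6], or with a small penalty under strong convexity [7]. Gao, Xu and Zhang [8] sample fixed blocks independently and update the multiplier after every sample, with a step scaled by the sampling probability. For unconstrained problems, Li and Sun [9] recently proved a dimension-free bound on the progress of one randomly permuted sweep.

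We keep one sweep per multiplier update and have two aims. The first is to strengthen the conclusion of [1] to almost sure convergence, for all of (1). Let the dual step be $\gamma\beta$, and let $\mu\ge0$ satisfy $H\succeq\mu A^TA$; the choice $\mu=0$ is always allowed. Convergence is governed by the *effective step*

$$
\tau=\frac{\gamma\beta}{\beta+\mu}. \tag{2}
$$

We prove that $\tau<1/(9N)$ suffices for all data. The second aim is to show that a restriction of this order is necessary, and to find its asymptotically exact constant for second moments.

Section 2.1 states the algorithm, and Section 2.2 proves the convergence and divergence theorems. Section 2.3 shows how to remove the dependence on $N$. Section 3 summarizes the results and what remains open.

## 2 RAC-ADMM

### 2.1 The algorithm

Write $x=(x_1,\dots,x_n)$, where each variable $x_j$ is a scalar or a fixed group of scalars. Let $n=ps$ with $p\ge2$. A *block* is an $s$-element subset of $\{1,\dots,n\}$. We write $\|v\|_B^2=v^TBv$, and $\operatorname{Diag}(B)$ for the part of $B$ that couples each $x_j$ with itself.

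Fix $\beta>0$, $\gamma\in(0,1]$, a matrix $G=\operatorname{Diag}(G)\succeq0$, and a starting point with $z^0\in\operatorname{dom}h$. The iterate $\xi^k=(x^k,z^k,y^k)$ is updated by

$$
\text{RAC-ADMM}:=\begin{cases}
\text{Draw a uniform ordered partition }\sigma=(I_1,\dots,I_p)\text{ into blocks.}\\
\text{Starting at }x^k,\text{ minimize }\mathcal L_\beta(x,z^k;y^k)+\tfrac12\|x-x^k\|_G^2\\
\qquad\text{over }x_{I_1},\dots,x_{I_p}\text{ in turn, obtaining }x^{k+1}.\\
z^{k+1}=\arg\min_z\mathcal L_\beta(x^{k+1},z;y^k).\\
y^{k+1}=y^k-\gamma\beta(Ax^{k+1}-z^{k+1}).
\end{cases} \tag{3}
$$

The draws are independent. For $\gamma=1$ and $G=0$ this is the method of [1], whose slack and bound-splitting variables are collected in $z$. For $s=1$ and $G=0$ it is RP-ADMM. A nonzero $G$ is needed only in Section 2.3.

### 2.2 Convergence of RAC-ADMM

Put $S=H+\beta A^TA+G$. We use the block assumption of [1].

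**Assumption 2.1.** *The principal submatrix $S_{II}$ is positive definite for every block $I$, and $\mathcal K\neq\emptyset$.*

#### 2.2.1 Preliminaries

I) *Counting blocks*

Let $\upsilon$ be the unordered partition underlying $\sigma$, and put $N=\binom{n-1}{s-1}$ and $N'=\binom{n-s-1}{s-1}$. There are $pN$ blocks. For disjoint blocks $I,J$,

$$
\Pr(I\in\upsilon)=\frac1N,\qquad \Pr(I,J\in\upsilon)=\frac1{NN'}. \tag{4}
$$

II) *A sweep as a random linear map*

Let $L_\sigma$ be the block lower triangular part of $S$ in the order $\sigma$, including the diagonal blocks. Let $D_\sigma=D_\upsilon$ be the block diagonal part. If $g=\nabla_x\mathcal L_\beta(x^k,z^k;y^k)$, the sweep changes $x$ by $\Delta=-L_\sigma^{-1}g$. Since $L_\sigma+L_\sigma^T=S+D_\sigma$,

$$
-g^T\Delta=\tfrac12\big(\|\Delta\|_S^2+\|\Delta\|_{D_\sigma}^2\big). \tag{5}
$$

As in [1], let $Q_\upsilon=\mathbb E[L_\sigma^{-1}\mid\upsilon]$ and $Q=\mathbb EL_\sigma^{-1}$. Reversing the order transposes $L_\sigma$, so these matrices are symmetric. By (5) they are positive definite. Define

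$$
\mathcal E(g)=\mathbb E\|\Delta\|_{D_\sigma}^2,\qquad
\kappa=\max_{g\ne0}\frac{\mathbb E\|\Delta\|^2_{Q^{-1}}}{\mathcal E(g)}.
$$

The quadratic form $\mathcal E$ is positive definite. The number $\kappa$ compares the second moment of a sweep with the descent it achieves.

III) *A sweep as a product of projections*

The quantities in II) depend continuously on $S$ under Assumption 2.1. To prove non-strict inequalities between them, we may therefore assume $S\succ0$.

In that case write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the $S$-inner product and its norm. Let $P_I$ be the $S$-orthogonal projection onto the vectors supported on $I$, and put $w=S^{-1}g$. The sweep minimizes $|w+\Delta|^2$ block by block, so

$$
w+\Delta=T_\sigma w,\qquad T_\sigma=(\mathrm{Id}-P_{I_p})\cdots(\mathrm{Id}-P_{I_1}).
$$

For a family $\mathcal J$ of disjoint blocks, let $M_{\mathcal J}$ be the average of the corresponding products over all orders, with $M_\emptyset=\mathrm{Id}$. It is a self-adjoint contraction. Conditioning on the first block gives

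$$
M_{\mathcal J}=\operatorname*{avg}_{I\in\mathcal J}M_{\mathcal J\setminus\{I\}}(\mathrm{Id}-P_I). \tag{6}
$$

Put $K_{\mathcal J}=\mathrm{Id}-M_{\mathcal J}$, so that $K_\upsilon=Q_\upsilon S$. The following lemma is due to Sun, Luo and Ye [3].

**Lemma 2.2.** *The spectrum of $K_{\mathcal J}$ lies in $[0,\frac43]$. Consequently $S\preceq\frac43Q^{-1}$.*

*Proof.* By induction, $M_{\mathcal J\setminus\{I\}}-\frac13\mathrm{Id}$ has norm at most $\frac23$. For $|w|=1$ and $a=|(\mathrm{Id}-P_I)w|$, this gives

$$
\langle w,M_{\mathcal J\setminus\{I\}}(\mathrm{Id}-P_I)w\rangle\ge\tfrac13a^2-\tfrac23a\ge-\tfrac13 .
$$

Now apply (6). Averaging $Q_\upsilon\preceq\frac43S^{-1}$ gives the second claim. ∎

#### 2.2.2 Almost sure convergence of RAC-ADMM

Let $h^*$ denote the convex conjugate of $h$.

**Theorem 2.3.** *Let Assumption 2.1 hold, and let $H\succeq\mu A^TA$ with $\mu\ge0$. If both $\mu>0$ and $\gamma<1$, assume $h^*(-y^0)<\infty$. Suppose that $\tau\kappa<1$, which holds in particular if $\tau<1/(9N)$. Then:*

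*(a) The iterates $\xi^k$ converge almost surely to a random KKT point $\xi^\infty$. Moreover $\sup_k\mathbb E\|\xi^k\|^2<\infty$, and $\mathbb E\xi^k$ converges to a KKT point.*

*(b) If $h$ is the indicator of a polyhedron, there is a constant $q<1$, independent of the starting point, such that $\limsup_k\|\xi^k-\xi^\infty\|^{1/k}\le q$ almost surely.*

*(c) If $h$ is the indicator of a point, then also $\mathbb E\|\xi^k-\xi^\infty\|^2=O(q^{2k})$.*

The theorem needs no rank condition on $A$ and no uniqueness of solutions. The condition on $y^0$ is automatic for equality constraints, and $y^0=0$ satisfies it whenever $h$ is an indicator.

The proof has three steps:

1. construct a nonnegative supermartingale that controls the distance to a KKT point (Lemma 2.4);
2. deduce convergence and the rates;
3. show that $\kappa\le9N$ (Theorem 2.6).

Adding a multiple of the augmented Lagrangian to a squared distance is familiar from analyses such as [8]. Here the distance is measured in the metric $Q^{-1}$. Lemma 2.2 plays the role of the factor $3/4$ in linearized ADMM [10].

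Dividing $H,c,h,G,\mu$ and $y$ by $\beta$ leaves $\tau$ and $\kappa$ unchanged, so we take $\beta=1$ in the proof. For $k\ge1$ define

$$
r^k=Ax^k-z^k,\quad \hat y^k=y^{k-1}-r^k,\quad \zeta^k=(x^k,z^k,\hat y^k),\quad \omega^k=(Hx^k+c-A^T\hat y^k,\ r^k).
$$

The $z$- and $y$-updates give

$$
-\hat y^k\in\partial h(z^k),\qquad y^k=\hat y^k+(1-\gamma)r^k=(1-\gamma)y^{k-1}+\gamma\hat y^k. \tag{7}
$$

Thus $\omega^k$ is the KKT residual of $\zeta^k$. Also, $\xi^k$ is the image of $\zeta^k$ under a fixed linear bijection that is the identity on $\mathcal K$. Write $\mathbb E_k$ for expectation given the first $k$ draws.

**Lemma 2.4.** *Under the hypotheses of Theorem 2.3, there are a norm $\|\cdot\|_\diamond$ and constants $c_1,C>0$, independent of the starting point, with the following property. There are finite functions $\Psi_k\ge0$ and $V_k(\xi^*)$ of the first $k$ draws such that, for all $k\ge2$ and $\xi^*\in\mathcal K$,*

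$$
0\le V_k(\xi^*)-\|\zeta^k-\xi^*\|_\diamond^2\le C\big(\|\omega^k\|\,\|\zeta^k-\xi^*\|+\Psi_k\big), \tag{8}
$$

$$
\Psi_{k+1}\le(1-\gamma)\Psi_k+C\|\omega^k\|\,\|\zeta^k-\xi^*\|, \tag{9}
$$

$$
\mathbb E_kV_{k+1}(\xi^*)\le V_k(\xi^*)-c_1\|\omega^k\|^2. \tag{10}
$$

*Proof.* Fix $\xi^*=(x^*,z^*,y^*)\in\mathcal K$ and put

$$
\Psi(y)=\mu\,[\,h^*(-y)+y^Tz^*+h(z^*)\,],\qquad\Psi_k=\Psi(y^{k-1}),
$$

with $\Psi\equiv0$ if $\mu=0$. This function is convex and nonnegative. It does not depend on $\xi^*$. Indeed, for another KKT point $(x',z',y')$, monotonicity of $\partial h$ gives

$$
\mu\|z'-z^*\|^2\le\|x'-x^*\|_H^2=(z'-z^*)^T(y'-y^*)\le0 .
$$

By (7) and the hypothesis on $y^0$, $\Psi_k$ is finite for $k\ge2$.

Translate $\xi^*$ to the origin, replacing $c$ by $0$ and $h(z)$ by $h(z^*+z)-h(z^*)+z^Ty^*$. This changes $\mathcal L_1$ only by a constant. Now $h\ge h(0)=0$, $h^*\ge0$ and $\Psi(y)=\mu h^*(-y)$.

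Drop the index $k$, mark $k\pm1$ by superscripts $\pm$, and define

$$
V=\tfrac12\|x\|_{Q^{-1}}^2-z^Tr+\tfrac1{2\gamma}\|y^-\|^2+\tfrac1\tau\mathcal L_1(x,z;y^-)+\tfrac2\gamma\Psi(y^-).
$$

*Proof of (8) and (9).* Use $1/\tau=(1+\mu)/\gamma$, $r=Ax-z$ and $\hat y=y^--r$. Completing squares gives $V=\|\zeta\|_\diamond^2+B/\gamma$, where

$$
\begin{aligned}
\|\zeta\|_\diamond^2={}&\tfrac12\|x\|^2_{Q^{-1}}-\tfrac14\|Ax\|^2+\|z-\tfrac12Ax\|^2\\
&+\tfrac1{2\gamma}\Big(\|\hat y-\mu Ax\|^2+\mu\|z\|^2+(1+\mu)\|x\|^2_{H-\mu A^TA}\Big),\\
B={}&(1+\mu)h(z)+\mu z^Ty^-+2\Psi(y^-).
\end{aligned}
$$

Lemma 2.2 gives $\frac14\|Ax\|^2\le\frac13\|x\|^2_{Q^{-1}}$, so $\|\cdot\|_\diamond^2$ is a positive definite quadratic form. The Fenchel–Young inequality gives $B\ge h(z)+\Psi(y^-)\ge0$.

Next, (7) implies

$$
0\le h(z)+h^*(-\hat y)=-z^T\hat y=r^T\hat y+x^T(Hx-A^T\hat y)-\|x\|_H^2\le\|\omega\|\|\zeta\|.
$$

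Hence $h(z)$, $h^*(-\hat y)$ and $z^Ty^-=z^T\hat y+z^Tr$ are each at most $\|\omega\|\|\zeta\|$. This proves (8). Convexity and (7) give

$$
\Psi(y)\le(1-\gamma)\Psi(y^-)+\gamma\Psi(\hat y), \tag{11}
$$

which proves (9).

*Proof of (10).* Put $\delta=z^+-z$. We bound the change in each of the five terms of $V$.

(i) We have $\mathbb E_k\Delta=-Qg$, where $g=Hx-A^T(y-r)$. Therefore

$$
\tfrac12\mathbb E_k\|x^+\|^2_{Q^{-1}}-\tfrac12\|x\|^2_{Q^{-1}}\le-\|x\|_H^2+(r+z)^T(y-r)+\tfrac\kappa2\mathcal E(g).
$$

(ii) By (7), $-\delta^T\hat y\le h(z^+)-h(z)$ and $(z^+)^T\hat y^+\le-h(z^+)$. Since $r^+=y-\hat y^+$ and $h\ge0$,

$$
\begin{aligned}
z^Tr-(z^+)^Tr^+&=-z^T(y-r)-(1-\gamma)\delta^Tr-\delta^T\hat y+(z^+)^T\hat y^+\\
&\le-z^T(y-r)-(1-\gamma)\delta^Tr .
\end{aligned}
$$

(iii) Since $y^-=y+\gamma r$,

$$
\tfrac1{2\gamma}\big(\|y\|^2-\|y^-\|^2\big)=-r^Ty-\tfrac\gamma2\|r\|^2 .
$$

(iv) Replacing $y^-$ by $y$ raises $\mathcal L_1$ by $\gamma\|r\|^2$. By (5) and $G\succeq0$, the sweep lowers it by at least $\frac12\|\Delta\|^2_{D_\sigma}$. By strong convexity, the $z$-update lowers it by at least $\frac12\|\delta\|^2$. As $\tau\le\gamma$,

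$$
\tfrac1\tau\big[\mathcal L_1(x^+,z^+;y)-\mathcal L_1(x,z;y^-)\big]\le(1+\mu)\|r\|^2-\tfrac1{2\tau}\|\Delta\|^2_{D_\sigma}-\tfrac1{2\gamma}\|\delta\|^2 .
$$

(v) By (11) and $z\in\partial h^*(-\hat y)$,

$$
\tfrac2\gamma\big(\Psi(y)-\Psi(y^-)\big)\le2\big(\Psi(\hat y)-\Psi(y^-)\big)\le2\mu z^Tr .
$$

Add (i)–(v), and use $\|x\|_H^2\ge\mu\|r+z\|^2\ge\mu\|r\|^2+2\mu z^Tr$. We obtain

$$
\begin{aligned}
\mathbb E_kV^+-V&\le-\tfrac12\big(\tfrac1\tau-\kappa\big)\mathcal E(g)-\mathbb E_k\Big[\tfrac\gamma2\|r\|^2+(1-\gamma)\delta^Tr+\tfrac1{2\gamma}\|\delta\|^2\Big]\\
&\le-\tfrac12\big(\tfrac1\tau-\kappa\big)\mathcal E(g)-\tfrac{\gamma^2(2-\gamma)}2\|r\|^2 .
\end{aligned}
$$

Since $\mathcal E$ is positive definite and $\omega=(g-\gamma A^Tr,\ r)$, this proves (10). ∎

*Proof of Theorem 2.3.* (a) We use the stochastic Fejér argument of [11]. By (8) and (10), $V_k(\xi^*)$ is a nonnegative supermartingale. Hence $\sup_k\mathbb E\|\zeta^k\|^2<\infty$. Moreover, almost surely, $V_k(\xi^*)$ converges, $\zeta^k$ is bounded, and $\sum_k\|\omega^k\|^2<\infty$. Then $\Psi_k\to0$ by (9), and $\|\zeta^k-\xi^*\|_\diamond$ converges by (8).

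Almost surely this holds for all $\xi^*$ in a countable dense subset of $\mathcal K$. By the triangle inequality it then holds for all $\xi^*\in\mathcal K$. Every cluster point of $\zeta^k$ lies in $\mathcal K$, because $\omega^k\to0$ and $\partial h$ has closed graph. Taking $\xi^*$ to be a cluster point shows that $\zeta^k$, and hence $\xi^k$, converges to it.

Bounded second moments give uniform integrability, so $\mathbb E\xi^k\to\mathbb E\xi^\infty$. This limit lies in $\mathcal K$ by convexity.

(b) Robinson's theorem [12] states that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz. Apply it to the multifunction that assigns to $\omega$ all $(x,z,\hat y)$ with residual $\omega$ and $-\hat y\in\partial h(z)$. It gives $\ell,\omega_0>0$ such that

$$
\operatorname{dist}(\zeta^k,\mathcal K)\le\ell\|\omega^k\|\qquad\text{whenever }\|\omega^k\|\le\omega_0. \tag{12}
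$$

Put $W_k=\inf_{\xi^*\in\mathcal K}V_k(\xi^*)+a\Psi_k$, with $a=c_1/(2C\ell)$. Suppose $\|\omega^k\|\le\omega_0$. Take the infimum in (10), and use (8) and (9) at the KKT point nearest to $\zeta^k$. This yields

$$
\mathbb E_kW_{k+1}\le W_k-\tfrac{c_1}2\|\omega^k\|^2-a\gamma\Psi_k,\qquad W_k\le C'\big(\|\omega^k\|^2+\Psi_k\big)
$$

for a constant $C'$. Thus $\mathbb E_kW_{k+1}\le q^2W_k$ on this event, for a constant $q\in(0,1)$.

Let $\Omega_{j,k}$ be the event that $\|\omega^i\|\le\omega_0$ for all $j\le i<k$. By induction,

$$
\mathbb E[W_k\mathbf 1_{\Omega_{j,k}}]\le q^{2(k-j)}\,\mathbb EW_j\qquad(k\ge j\ge2).
$$

So $\sum_k\tilde q^{-2k}W_k\mathbf 1_{\Omega_{j,k}}<\infty$ almost surely, for every $\tilde q>q$. Since $\omega^k\to0$, almost every path lies in $\bigcap_k\Omega_{j,k}$ for some $j$. Hence $\limsup_kW_k^{1/(2k)}\le q$ almost surely.

Each of the finitely many maps $\xi^k\mapsto\xi^{k+1}$ is Lipschitz and fixes $\mathcal K$ pointwise. Together with (8), this gives $\|\xi^{k+1}-\xi^k\|\le C''\sqrt{W_k}$ for a constant $C''$. Therefore

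$$
\|\xi^k-\xi^\infty\|\le C''\sum_{i\ge k}\sqrt{W_i}, \tag{13}
$$

which proves (b).

(c) Here the KKT system is linear, so (12) holds with $\omega_0=\infty$. Then $\mathbb EW_k=O(q^{2k})$, and we take $L^2$ norms in (13). ∎

The case $\gamma=1$ answers the question of [1] for strongly convex objectives and small penalties, with no change to the algorithm.

**Corollary 2.5.** *Let $H\succ0$, and choose $\mu>0$ with $H\succeq\mu A^TA$. If $\beta<\mu/(9N-1)$, then unmodified RAC-ADMM converges almost surely and linearly on every feasible QP of the form (1), including those with inequalities and bounds. For RP-ADMM the condition is $\beta<\mu/8$.*

#### 2.2.3 Variance of RAC-ADMM

We now bound $\kappa$ independently of the data, which completes the proof of Theorem 2.3.

**Theorem 2.6.** *Under Assumption 2.1:*

*(a) $\kappa\le3N(1+2/N')\le9N$.*

*(b) If $\varepsilon:=p\sqrt{2/N'}<1$, then $\kappa\le N\,\dfrac{1+\varepsilon}{1-\varepsilon}$.*

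We may assume $S\succ0$ and use the notation of III). Part (a) rests on two estimates for a fixed partition, both independent of the number of blocks.

**Proposition 2.7.** *For every partition $\upsilon$ and every $g$,*

$$
Q_\upsilon^{-1}\preceq\tfrac32(D_\upsilon+S), \tag{14}
$$

$$
\mathbb E\big[\|\Delta\|_S^2\mid\upsilon\big]\le5\,\mathbb E\big[\|\Delta\|_{D_\upsilon}^2\mid\upsilon\big]. \tag{15}
$$

The proof of (14) adapts the envelope induction of Li and Sun [9, Lemma 3.1]. They bound the expected descent of a sweep. We need to bound its mean, which requires the half-step recursion (16).

*Proof of (14).* Put $F_{\mathcal J}(w)=\langle w,K_{\mathcal J}w\rangle$ and $d_I=P_Iw$. By (6), self-adjointness and Lemma 2.2,

$$
\begin{aligned}
F_{\mathcal J}(w)&=\operatorname*{avg}_{I\in\mathcal J}\Big[|d_I|^2+F_{\mathcal J\setminus\{I\}}(w-\tfrac12d_I)-\tfrac14F_{\mathcal J\setminus\{I\}}(d_I)\Big]\\
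&\ge\operatorname*{avg}_{I\in\mathcal J}\Big[\tfrac23|d_I|^2+F_{\mathcal J\setminus\{I\}}(w-\tfrac12d_I)\Big].
\end{aligned} \tag{16}
$$

For $Z=\sum_{I\in\mathcal J}Z_I$, with $Z_I$ supported on $I$, define

$$
\Phi_{\mathcal J}(w,Z)=2\langle w,Z\rangle-\tfrac32\Big(|Z|^2+\sum_{I\in\mathcal J}|Z_I|^2\Big).
$$

We show by induction that $F_{\mathcal J}(w)\ge\max_Z\Phi_{\mathcal J}(w,Z)$ for all $w$. The empty family is trivial. Otherwise, the maximizer $Z$ satisfies $d_I=\frac32(P_IZ+Z_I)$. Expanding gives

$$
\begin{aligned}
\Phi_{\mathcal J\setminus\{I\}}(w-\tfrac12d_I,\,Z-Z_I)-\Phi_{\mathcal J}(w,Z)&=-\langle d_I,Z+Z_I\rangle+3\langle Z,Z_I\rangle\\
&=-\tfrac23|d_I|^2+3\langle Z,Z_I\rangle .
\end{aligned}
$$

Use the induction hypothesis in (16) and insert this identity. Since $\sum_I\langle Z,Z_I\rangle=|Z|^2\ge0$, the induction closes. For $\mathcal J=\upsilon$ the result reads $g^TQ_\upsilon g\ge\frac23g^T(D_\upsilon+S)^{-1}g$, which is (14).

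*Proof of (15).* All expectations here are conditional on $\upsilon$. Generate the order by sorting independent uniform variables $t_I$, $I\in\upsilon$. Let $Y=T_\sigma w$, and let $Y^{(I)}$ be the result of the same sweep with block $I$ omitted.

The vector $Y^{(I)}$ does not depend on $t_I$. The later projections are contractions, so $|Y-Y^{(I)}|\le|\Delta_I|$, where $\Delta_I$ is the part of $\Delta$ supported on $I$. The Efron–Stein inequality [13, Theorem 3.1], applied in orthonormal coordinates, gives

$$
\mathbb E|Y-\mathbb EY|^2\le\sum_I\mathbb E|Y-Y^{(I)}|^2\le\mathbb E\|\Delta\|^2_{D_\upsilon}=:\mathcal E_\upsilon .
$$

Pythagoras' theorem gives $|w|^2-\mathbb E|Y|^2=\mathcal E_\upsilon$, so $|w|^2-|\mathbb EY|^2\le2\mathcal E_\upsilon$. Now $\mathbb EY=w-K_\upsilon w$, and $t^2\le2\big(1-(1-t)^2\big)$ for $t\in[0,\frac43]$. By Lemma 2.2, $|K_\upsilon w|^2\le4\mathcal E_\upsilon$. Hence

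$$
\mathbb E|\Delta|^2=|K_\upsilon w|^2+\mathbb E|Y-\mathbb EY|^2\le5\mathcal E_\upsilon .\qquad∎
$$

*Proof of Theorem 2.6.* (a) Let $Z_\upsilon$ be any vector depending on $\upsilon$. Average the inequality $2g^TZ_\upsilon-g^TQ_\upsilon g\le\|Z_\upsilon\|^2_{Q_\upsilon^{-1}}$ and maximize over $g$. With (14), this gives

$$
\|\mathbb EZ_\upsilon\|^2_{Q^{-1}}\le\tfrac32\,\mathbb E\big(\|Z_\upsilon\|^2_{D_\upsilon}+\|Z_\upsilon\|_S^2\big). \tag{17}
$$

Fix a partition $\upsilon_0$ and a vector $v=\sum_{I\in\upsilon_0}v_I$, and choose $Z_\upsilon=N\sum_{I\in\upsilon_0\cap\upsilon}v_I$. By (4), $\mathbb EZ_\upsilon=v$ and

$$
\mathbb E\|Z_\upsilon\|^2_{D_\upsilon}=N\|v\|^2_{D_{\upsilon_0}},\qquad
\mathbb E\|Z_\upsilon\|_S^2=N\big(1-\tfrac1{N'}\big)\|v\|^2_{D_{\upsilon_0}}+\tfrac N{N'}\|v\|_S^2 .
$$

Thus, for every $\upsilon_0$ and $v$,

$$
\|v\|_{Q^{-1}}^2\le\tfrac32N\Big[\big(2-\tfrac1{N'}\big)\|v\|^2_{D_{\upsilon_0}}+\tfrac1{N'}\|v\|_S^2\Big].
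$$

Apply this with $v=\Delta$ and with $\upsilon_0$ the partition that produced $\Delta$. Taking expectations and using (15) proves (a).

(b) Put $a_J=|P_Jw|$, $F_\sigma=\langle w,w-T_\sigma w\rangle$ and $F=\mathbb EF_\sigma=g^TQg$. By (5), $F_\sigma\ge\frac12a_{I_1}^2$. The first block is uniform among all $pN$ blocks, so

$$
\sum_Ja_J^2\le2pNF. \tag{18}
$$

We also need a standard estimate for products of projections. If $T$ is a sweep over some disjoint blocks, and it subtracts $b_J$ at block $J$, then

$$
|w-Tw|^2=\sum_J\big(2\langle P_Jw,b_J\rangle-|b_J|^2\big)\le\sum_Ja_J^2, \tag{19}
$$

where the sums run over those blocks.

Suppose that $\sigma$ contains the block $I$. Write $T_\sigma=T''(\mathrm{Id}-P_I)T'$ and $\eta_I^2=\sum_{J\in\sigma,\,J\ne I}a_J^2$. Put $e'=P_I(w-T'w)$ and $e''=P_I(w-(T'')^*w)$. The adjoint $(T'')^*$ is the reversed sweep, so (19) gives $|e'|^2+|e''|^2\le\eta_I^2$. Since $T''T'$ is a contraction,

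$$
F_\sigma\ge\langle P_Iw-e'',\,P_Iw-e'\rangle=\Big|P_Iw-\frac{e'+e''}2\Big|^2-\Big|\frac{e'-e''}2\Big|^2 .
$$

By the parallelogram law,

$$
a_I\le\sqrt{F_\sigma}+\tfrac12\big(|e'+e''|+|e'-e''|\big)\le\sqrt{F_\sigma}+\eta_I. \tag{20}
$$

Fix a partition $\upsilon_0$. For $I\in\upsilon_0$, let $\mathcal B_I$ be the event that $I$ is the only block of $\upsilon_0$ occurring in $\sigma$. These events are disjoint. By (4) and (18),

$$
\Pr(\mathcal B_I)\ge\frac1N-\frac{p-1}{NN'}\ge\frac{1-\varepsilon^2}N,\qquad
\sum_{I\in\upsilon_0}\mathbb E[\eta_I^2\mathbf 1_{\mathcal B_I}]\le\frac p{NN'}\sum_Ja_J^2\le\varepsilon^2F .
$$

Multiply (20) by $\mathbf 1_{\mathcal B_I}$, sum over $I\in\upsilon_0$, and take $L^2$ norms. This gives

$$
\frac{1-\varepsilon^2}N\sum_{I\in\upsilon_0}a_I^2\le(1+\varepsilon)^2F .
$$

The sum on the left equals $g^TD_{\upsilon_0}^{-1}g$. Hence $Q^{-1}\preceq N\frac{1+\varepsilon}{1-\varepsilon}D_{\upsilon_0}$ for every $\upsilon_0$, which proves (b). ∎

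#### 2.2.4 Stability of RAC-ADMM vs. RP-ADMM

For RP-ADMM we have $N=1$, so $\tau<1/9$ suffices for any number of blocks. The next theorem shows that the factor $N$ cannot be avoided when blocks are reassembled.

**Theorem 2.8.** *Fix $n,s,\beta,\gamma,\mu$, and let $G=0$. In each case below there is an equality-constrained QP with $n$ scalar variables, $A$ nonsingular and $H\succeq\mu A^TA$ that has the stated property.*

*(a) If $\tau>2/(2N-1)$, then $\limsup_k(\mathbb E\|\xi^k\|^2)^{1/k}>1$ for some starting point.*

*(b) If $\tau\ge8/N$, or if $N\ge5$ and $\tau\ge4/5$, then from Lebesgue-almost every $(x^0,y^0)$ the iterates diverge exponentially with probability one.*

In particular, unmodified RAC-ADMM can diverge almost surely for all $s,p\ge2$ with $(s,p)\ne(2,2)$. The cause is a direction that only one block can correct. While the algorithm waits for that block, the multiplier keeps accumulating the same residual.

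*Proof.* Fix a block $I_0$. Let $e$ be the unit vector with entries $s^{-1/2}$ on $I_0$ and zero elsewhere. For $\alpha\in(0,1)$ and $\mu'\ge\mu$, consider

$$
\min\ \tfrac{\mu'}2\|Ax\|^2\quad\text{s.t.}\quad Ax=0,\qquad A=\mathrm{Id}-(1-\alpha)ee^T .
$$

By choosing $\mu'$ we can give $t=\gamma\beta/(\beta+\mu')$ any value in $(0,\tau]$.

Let $\Pi_I(\alpha)$ be the Euclidean projection onto the span of the columns of $A$ indexed by $I$. In the coordinates $u=Ax$ and $v=y/(\beta+\mu')$, iteration (3) is

$$
u^+=v+(\mathrm{Id}-\Pi_{I_p})\cdots(\mathrm{Id}-\Pi_{I_1})(u-v),\qquad v^+=v-tu^+ .
$$

Call this linear map $M_\sigma(\alpha)$. Let $\Gamma_k(\alpha)$ be the product of the first $k$ such maps.

*The limit $\alpha=0$.* The matrix $\Pi_{I_0}(\alpha)$ is the coordinate projection onto $I_0$, independently of $\alpha$. At $\alpha=0$ the kernel of $A$ is spanned by $e$. So for $I\ne I_0$ the columns $A_I$ remain independent at $\alpha=0$, and they are orthogonal to $e$. Hence $\Pi_I=A_I(A_I^TA_I)^{-1}A_I^T$ is rational in $\alpha$, has no pole at $0$, and satisfies $\Pi_I(0)e=0$. Every $M_\sigma$ therefore extends holomorphically to a complex disc around $0$.

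At $\alpha=0$, the plane of pairs $(ae,be)$ is invariant, and on it

$$
a^+=\begin{cases}b,&I_0\in\upsilon,\\ a,&I_0\notin\upsilon,\end{cases}\qquad b^+=b-ta^+ .
$$

Start at $(a,b)=(0,1)$, and let $k_1<k_2<\cdots$ be the iterations that draw $I_0$. The gaps $X_j=k_{j+1}-k_j$ are independent copies of a geometric variable $X$ on $\{1,2,\dots\}$ with mean $N$. They are independent of $k_1$, and

$$
b^{k_1}=1,\qquad b^{k_{j+1}}=(1-tX_j)\,b^{k_j}. \tag{21}
$$

*Proof of (a).* Take $t=\tau$. Then

$$
\mathbb E(1-tX)^2=1-2tN+t^2N(2N-1)>1 .
$$

So $\mathbb E[\theta^X(1-tX)^2]>1$ for some $\theta\in(0,1)$. By (21), $\sum_k\theta^k\,\mathbb E\|\Gamma_k(0)\|^2=\infty$.

Let $\mathcal T(\alpha)=\mathbb E[M_\sigma\otimes M_\sigma]$. For real $\alpha$, the identity $\mathcal T^k=\mathbb E[\Gamma_k\otimes\Gamma_k]$ gives

$$
\|\mathcal T^k\|\le\mathbb E\|\Gamma_k\|^2\le2n\|\mathcal T^k\| .
$$

Thus $\rho(\mathcal T(0))\ge1/\theta>1$. By continuity, $\rho(\mathcal T(\alpha))>1$ for small $\alpha>0$. One of the $2n$ coordinate vectors is then a starting point as claimed.

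*Proof of (b).* We first find $t\in(0,\tau]$ such that

$$
\mathbb E\log|1-tX|>0. \tag{22}
$$

If $N\ge5$ and $\tau\ge4/5$, take $t=4/5$. Only $X=1$ and $X=2$ contribute negatively, and $|1-tX|\ge3$ for $X\ge5$. The expectation is therefore at least

$$
\tfrac15\log\tfrac15+\tfrac4{25}\log\tfrac35+\big(\tfrac45\big)^4\log3>0.04 .
$$

Now let $\tau\ge8/N$. For $\nu>0$ we have

$$
\mathbb E\exp(-\nu X)=\frac1{1+N(\exp\nu-1)}\le\frac1{1+N\nu}.
$$

The right side is the Laplace transform of an exponential variable with mean $N$, whose expected logarithm is $\log N-0.577\ldots$. The formula $\log X=\int_0^\infty(\exp(-\nu)-\exp(-\nu X))\,d\nu/\nu$ thus gives $\mathbb E\log X>\log(N/2)$.

The arcsine distribution $m$ on $[0,8/N]$ is the equilibrium measure of that interval, which has capacity $2/N$. So $\int\log|t-t'|\,dm(t)\ge\log(2/N)$ for every $t'$ [16]. Taking $t'=1/X$ gives

$$
\int\mathbb E\log|1-tX|\,dm(t)\ge\mathbb E\log X+\log(2/N)>0 .
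$$

Fubini's theorem applies because the integrand is at most $\log(1+8X/N)$. Hence (22) holds for some $t\in(0,8/N)$.

Fix $t$ satisfying (22), and let $\Lambda(\alpha)=\lim_kk^{-1}\mathbb E\log\|\Gamma_k(\alpha)\|$. By the Furstenberg–Kesten theorem [14], $k^{-1}\log\|\Gamma_k(\alpha)\|\to\Lambda(\alpha)$ almost surely. From (21) and the law of large numbers,

$$
\Lambda(0)\ge N^{-1}\mathbb E\log|1-tX|>0 .
$$

Lyapunov exponents need not be continuous, so we pass to $\alpha>0$ by subharmonicity, an idea going back to Herman [15]. The functions $2^{-j}\mathbb E\log\|\Gamma_{2^j}(\alpha)\|$ are subharmonic near $0$ and decrease to $\Lambda$. Hence $\Lambda$ is subharmonic. A connected set with more than one point is non-thin at each point of its closure [16, Theorem 3.8.3]. For a real interval with endpoint $0$, this means

$$
\limsup_{\alpha\downarrow0}\Lambda(\alpha)=\Lambda(0).
$$

So $\Lambda(\alpha)>0$ for some real $\alpha\in(0,1)$.

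Finally, fix a sequence of draws with $k^{-1}\log\|\Gamma_k\|\to\Lambda(\alpha)$. Let $f_k$ be a leading unit right singular vector of $\Gamma_k$. For a standard Gaussian vector $\chi$, the Borel–Cantelli lemma gives $|f_k^T\chi|\ge k^{-2}$ for all large $k$, and then $\|\Gamma_k\chi\|\ge k^{-2}\|\Gamma_k\|$. Almost every starting point thus grows exponentially along these draws. Fubini's theorem completes the proof. ∎

Theorems 2.3, 2.6 and 2.8 locate the data-independent threshold. For $G=0$, let $\tau_{\rm as}$ be the supremum of those $\bar\tau\in(0,1]$ for which almost sure convergence in Theorem 2.3 holds with $\tau\kappa<1$ replaced by $\tau<\bar\tau$. Define $\tau_2$ in the same way, requiring bounded second moments as well.

**Corollary 2.9.** *For all $n=ps$ with $p\ge2$,*

$$
\frac1{9N}\le\tau_2\le\frac2{2N-1},\qquad \tau_2\le\tau_{\rm as}\le\frac8N .
$$

*Uniformly over $s\ge4$ and $p\ge3$,*

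$$
\tau_2=\big(1+O(n^{-1/2})\big)\binom{n-1}{s-1}^{-1}.
$$

*Proof.* Only the last claim needs an argument. Here $3\le s-1\le(n-s-1)/2$ and $n-s\ge2n/3$, so $N\ge N'\ge\binom{n-s-1}3=\Omega(n^3)$. Hence $\varepsilon=O(n^{-1/2})$ in Theorem 2.6(b), which matches the upper bound $2/(2N-1)$. ∎

### 2.3 Variance Reduction in RAC-ADMM

For large blocks, a step of order $1/N$ is too small to use. The smart grouping of [1] helps because $n$ and $s$ then count groups, which reduces $N$.

A second remedy comes from the proof of Theorem 2.8, which relies on a nearly singular block. Let $\lambda>0$ be the largest number such that $S_{II}\succeq\lambda\operatorname{Diag}(S)_{II}$ for every block $I$.

**Proposition 2.10.** *Under Assumption 2.1, $\kappa\le9+\dfrac3{2\lambda}$.*

*Proof.* Constant vectors $Z_\upsilon$ in (17) give $Q^{-1}\preceq\frac32(\mathbb ED_\upsilon+S)$. Two variables share a block with probability $\pi=(s-1)/(n-1)\le1/p$. For every $\sigma$ we have $S\preceq pD_\sigma$, and therefore

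$$
\mathbb ED_\upsilon=(1-\pi)\operatorname{Diag}(S)+\pi S\preceq(\lambda^{-1}+1)D_\sigma .
$$

Now (15) gives $\kappa\le\frac32(\lambda^{-1}+1+5)$. ∎

**Corollary 2.11.** *Suppose $\mathcal K\ne\emptyset$ and $G=\operatorname{Diag}(H+\beta A^TA)\succ0$. Then the conclusions of Theorem 2.3 hold for every $\gamma<1/12$, whatever the penalty, the block size and the number of blocks.*

*Proof.* We have $S\succeq G=\frac12\operatorname{Diag}(S)$, so Assumption 2.1 holds and $\lambda\ge\frac12$. Hence $\kappa\le12$. Apply Theorem 2.3 with $\mu=0$. ∎

## 3 Summary

We proved that RAC-ADMM converges almost surely on (1) when the effective step (2) is small enough, and linearly on QPs with inequalities and bounds. The expected convergence theorem of [1] remains valid at $\tau=1$, but Theorem 2.8 shows that it cannot in general be strengthened there to convergence of the iterates.

- The largest data-independent effective step has order $\binom{n-1}{s-1}^{-1}$. For second moments, the leading constant is $1$ when $s\ge4$ and $p\ge3$.
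- The admissible range can be reached by damping the dual step or, for strongly convex objectives, by lowering the penalty in the unmodified method.
- Fixed blocks admit every $\gamma<1/9$. Reassembled blocks with a diagonal proximal term admit every $\gamma<1/12$.
- We have not determined the leading constant of $\tau_{\rm as}$, or that of $\tau_2$ when $s\le3$ or $p=2$. The analysis does not cover integer variables or constraints imposed inside the block subproblems.
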